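# ON THE DEPTH OF GENERATIVE ENERGY-BASED MODELS WITH TRAINED STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative energy-based model (GEBM) replaces a Gibbs distribution by the output of $L$ noisy gradient steps on its energy. As in any unrolled algorithm, the step sizes and noise levels can be trained. We show that in the worst case such training saves only a constant factor in depth. For each condition number $\kappa\ge4$ and each large dimension $p$, we construct a single smooth, strongly convex, nearly quadratic energy on which every schedule has Wasserstein error of order at least $\sqrt p\min(1,\kappa/L)$, up to exponentially large $L$. This order is attained. The schedule may be tuned to the energy, the noise is unrestricted, and the steps may be as long as any fixed fraction of the inverse strong convexity constant. Rules that choose steps and noise by observing the chain still need depth of order $\kappa\sqrt p$, up to a logarithm.

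*2010 Mathematics Subject Classification.* 65C05, 60J22, 68Q17.

*Key words and phrases.* Energy-based models, algorithm unrolling, unadjusted Langevin algorithm, step-size schedules, lower bounds.

## 1. Introduction

An energy-based model (EBM) is a probability distribution $P_{\mathcal E}$ on $\mathbb R^p$ with density proportional to $e^{-\mathcal E}$. Nijkamp et al. (2019) fitted such models with short Langevin chains started from noise. Atchadé et al. (2023) treat the output of the short chain as a model in its own right, the generative EBM. They view it as an unrolled algorithm for approximating $P_{\mathcal E}$, with a separate step size and noise level in each of its $L$ layers.

It is then natural to train these coefficients, and there are reasons to expect a large gain. For gradient descent, the choice of steps alone reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ on quadratics (Young (1953)). On all smooth strongly convex functions it reduces it to about $\kappa^{0.786}$ (Altschuler and Parrilo (2023); see Jeong and Hong (2026) for optimality). A sampler can also adjust its noise to offset the discretization error. We therefore ask: *if the schedule of a GEBM is optimized with full knowledge of the energy, how deep must the GEBM be to reproduce its EBM?*

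### 1.1. Main contributions

We show that the worst-case depth for Wasserstein accuracy $\varepsilon$ is of exact order
$$\kappa\sqrt p/\varepsilon .$$
The upper bound follows from Pedrotti and Whalley (2026). Our contribution is the lower bound, which is sharp jointly in $\kappa$, $p$ and $\varepsilon$. It holds on one energy, fixed before the depth and the schedule are chosen. It also extends, down to logarithmic accuracy, to arbitrary feedback rules. The one restriction on schedules is a cap on the step size, of order $\kappa$ times the usual stability threshold.

The proof rests on a single test function. Noise cannot decrease its mean, and every gradient step adds a positive error to it. The errors of different layers therefore cannot cancel.

Section 2 gives the setting and reviews earlier bounds. Section 3 states the results, and Section 4 compares them with the Gaussian case. Section 5 discusses their scope, and Section 6 contains the proofs.

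## 2. Generative EBMs with trained schedules

Let $Z_0,Z_1,\ldots$ be independent $\mathbf N(0,I_p)$ vectors. Given an energy $\mathcal E$, set
$$X_0=\sigma_0Z_0,\qquad X_j=X_{j-1}-\rho_j\nabla\mathcal E(X_{j-1})+\sigma_jZ_j,\quad j=1,\ldots,L. \tag{1}$$
The GEBM $\pi_{\mathcal E}$ is the law of $X_L$. This is equation (7) of Atchadé et al. (2023), with an isotropic Gaussian start.

We call $(\boldsymbol\rho,\boldsymbol\sigma)$ a *schedule* if it is non-random. We call it a *feedback rule* if there is a filtration $(\mathcal F_j)_{j\ge-1}$ such that $\rho_j,\sigma_j$ are $\mathcal F_{j-1}$-measurable, while $Z_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Both may depend on $\mathcal E$ in any way. Feedback rules include line searches, gradient-norm clipping, random step sizes, learned controllers and early stopping.

We write $|\cdot|$ for the Euclidean norm, $W_1\le W_2$ for the Wasserstein distances, and $\|\mu-\nu\|_{\rm tv}=\sup_A|\mu(A)-\nu(A)|$. Fix $\bar\rho\in[3/4,1)$ and $\eta\in(0,1)$, for instance $\bar\rho=0.99$ and $\eta=0.01$. The positive constants $c,C$ depend only on $\bar\rho$ and $\eta$, and may change between occurrences. Throughout, $\kappa\ge4$ and
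$$a_L\stackrel{\rm def}{=}\min(1,\kappa/L).$$

**H 1.** *The energy is twice continuously differentiable, is minimized at $0$, and satisfies $I_p\preceq\nabla^2\mathcal E\preceq\kappa I_p$.*

**H 2.** *For all $j$, we have $0\le\rho_j\le\bar\rho$ and $0\le\sigma_j<\infty$.*

Constant steps can be unstable beyond $2/\kappa$, so H2 permits very long steps. It covers the silver schedule, whose steps are at most $(1+\kappa)/(2\kappa)$ in this normalization. It imposes no relation between $\sigma_j$ and $\rho_j$.

The choice $\rho_j=\rho$, $\sigma_j^2=2\rho$ is the unadjusted Langevin algorithm. Under H1 and for $0<\rho\le1/\kappa$, Theorem 1 of Pedrotti and Whalley (2026) shows that its invariant law $\hat P_\rho$ satisfies
$$W_2(\hat P_\rho,P_{\mathcal E})\le6\rho\kappa\sqrt p. \tag{2}$$
Decreasing the step size removes the usual logarithm from the resulting complexity, as in Dalalyan and Karagulyan (2019).

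**Proposition 1.** *For each $L$ there is a schedule satisfying H2, depending only on $\kappa$ and $L$, such that $W_2(\pi_{\mathcal E},P_{\mathcal E})\le144\,a_L\sqrt p$ for every $\mathcal E$ satisfying H1.*

*Proof.* See Section 6.4. □

The algorithm-specific lower bounds that we know concern fixed parameters. For a constant step, Gaussian examples show that the dependence on $\kappa$ and the dependence on $\sqrt p/\varepsilon$ are separately optimal (Wibisono (2018); Pedrotti and Whalley (2026)). Perbost et al. (2026) give a sharp Gaussian analysis, and Chen, Pedrotti and Whalley (2026) construct a non-Gaussian example with a large bias in the mean. Fixed-parameter lower bounds are also known for Metropolis-adjusted, midpoint and kinetic schemes (Wu et al. (2022); Chen, Chewi, Lu and Zhang (2026); Bou-Rabee (2026)). The query lower bounds of Chewi et al. (2023) apply to all algorithms, but for fixed $\kappa$ they grow only logarithmically in $p$. None of these results excludes a schedule whose depth is polylogarithmic in $p/\varepsilon$.

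## 3. Lower bounds on the depth

**Theorem 2.** *For every $\kappa\ge4$ and $p\ge C$ there are a $C^\infty$ energy $\mathcal E_\star$ satisfying H1 and a diagonal matrix $D$, with*
$$(1-\eta)D\preceq\nabla^2\mathcal E_\star(x)\preceq(1+\eta)D,\qquad x\in\mathbb R^p, \tag{3}$$
*such that the following holds. Write $P_\star=P_{\mathcal E_\star}$ and $\pi_\star=\pi_{\mathcal E_\star}$. For every $L\le\kappa e^{cp}$ and every schedule satisfying H2,*
$$W_1(\pi_\star,P_\star)\ge c\,a_L\sqrt p, \tag{4}$$
*and*
$$\|\pi_\star-P_\star\|_{\rm tv}\ge1-Ce^{-c\,a_L^2p}. \tag{5}$$

*Proof.* See Sections 6.1 to 6.3. □

Combine (4) with Proposition 1. For $e^{-cp}\le\varepsilon\le c\sqrt p$, the smallest depth at which some schedule satisfying H2 reaches accuracy $\varepsilon$ on $\mathcal E_\star$ lies between $c\kappa\sqrt p/\varepsilon$ and $C\kappa\sqrt p/\varepsilon$. This holds in both $W_1$ and $W_2$, and no energy satisfying H1 requires a larger order. By (5), if $p\to\infty$ and $L=o(\kappa\sqrt p)$, the GEBM and the EBM become mutually singular, however the schedule is trained.

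The same energy resists feedback.

**Theorem 3.** *For every $L$ and every feedback rule satisfying H2,*
$$\|\pi_\star-P_\star\|_{\rm tv}\ge1-CLe^{-c\,a_L^2p}.$$
*Moreover, (4) holds whenever $a_L^2p\ge C\log(2L)$.*

*Proof.* See Section 6.3. □

In particular, if $p\ge C\log\kappa$, a feedback rule with total variation error at most $1/2$ needs $L\ge c\kappa\sqrt{p/\log(\kappa p)}$.

When a GEBM is fitted to data, its energy is trained too, and may absorb part of the sampling error. The next result shows that the error then appears in the fitted energy.

**Corollary 4.** *Under the conditions of Theorem 2, every continuously differentiable energy $\mathcal E$ satisfies*
$$W_1(\pi_{\mathcal E},P_\star)+\sup_x|\nabla\mathcal E(x)-\nabla\mathcal E_\star(x)|\ge c\,a_L\sqrt p .$$

*Proof.* See Section 6.2. □

### 3.1. A test function that records every step

Set $m\stackrel{\rm def}{=}2/(1+\bar\rho)$. Then $1<m\le8/7$ and $m\bar\rho<1$. All three lower bounds follow from one construction.

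**Proposition 5.** *For $\kappa\ge4$ and $p\ge C$, there are a $C^\infty$ energy $\mathcal E_\star$ satisfying H1 and (3), and a $1$-Lipschitz subharmonic function $F$ on $\mathbb R^p$, with the following properties.*

*(i) For some $\gamma\in(0,1)$ depending only on $\bar\rho$ and $\eta$, and for all $x\in\mathbb R^p$ and $\rho\ge0$,*
$$F\big(x-\rho\nabla\mathcal E_\star(x)\big)\ge(1-m\rho)F(x)+\gamma\sqrt p\;\rho\min(1,\kappa\rho). \tag{6}$$

*(ii) $\left|\int F\,\mathrm dP_\star\right|\le Ce^{-cp}$.*

*(iii) For some $n\ge p/4$, let $x^\flat$ denote the last $n$ coordinates of $x$. Then $\mathcal E_\star(x)-m|x^\flat|^2/2$ does not depend on $x^\flat$.*

*Proof.* See Section 6.1. □

The energy couples one slow coordinate to two stiff blocks. On the typical set of $P_\star$, the coupling is invariant under shifting the slow coordinate while dilating one block and contracting the other. This symmetry yields a harmonic quadratic $F$ that decays at the exact rate $m$ along the gradient flow. An Euler step adds a term of order $\sqrt p\,\kappa\rho^2$ to $F$, and this term is positive because the blocks have different curvatures.

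Conservation laws of this type, and their failure at finite step size, are familiar in neural network training (Du et al. (2018); Kunin et al. (2021)). The additional work here is to make the inequality hold at every point and for every step length. This is needed because a schedule can drive the chain far from the typical set.

## 4. A comparison with Gaussian graphical models

Atchadé et al. (2023) illustrate GEBMs with the energies $x'\theta x/2$. These cannot give Theorem 2, as a simple post-processing step in the spirit of Vilmart (2015) shows.

Along an eigenvector of $\theta$ with eigenvalue $\lambda<2/\rho$, the layer with step $\rho$ and noise variance $2\rho$ has stationary variance $s(\lambda)=1/(\lambda(1-\rho\lambda/2))$. Since
$$(1-\rho\lambda/2)^2s(\lambda)+\rho/2=1/\lambda, \tag{7}$$
a last layer with step $\rho/2$ and noise variance $\rho/2$ removes the bias for all $\lambda$ at once. With $\rho=1/\kappa$ and $\sigma_0=0$, the $W_2$ error is at most $\sqrt p\,e^{-2(L-1)/\kappa}$ whenever $I_p\preceq\theta\preceq\kappa I_p$.

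The matrix $D$ in (3) has only the eigenvalues $m$, $\kappa/3$ and $2\kappa/3$. Take $\rho=3/\kappa$ and $\sigma_0^2=s(m)$, and use one full layer followed by the half layer. The full layer leaves variance $s(\lambda)$ at $\lambda=m$ and at $\lambda=\kappa/3$, so (7) applies to both. At $\lambda=2\kappa/3$ the half layer erases the past and leaves variance $\rho/2=1/\lambda$. Thus $\mathbf N(0,D^{-1})$ is generated *exactly at depth two*. Changing its Hessian by one percent can raise the required depth to order $\kappa\sqrt p/\varepsilon$.

The lower bound also holds for sparse non-Gaussian graphical models. Given $L$, let $p_0=\lceil C\log(2+L/\kappa)\rceil$ and $p\ge p_0$. Place $\lfloor p/p_0\rfloor$ copies of the $p_0$-dimensional energy $\mathcal E_\star$ on disjoint blocks, and make the remaining coordinates standard Gaussian. The squared $W_2$ distance is at least the sum of those of the blocks. Hence every schedule satisfying H2 has $W_2$ error at least $c\,a_L\sqrt p$ on this model, whose graph has degree less than $p_0$.

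## 5. Further discussion

Training the coefficients of (1) within H2 does not improve the worst-case rate, but changing the layers can. For example, the underdamped randomized midpoint method has complexity of order $(\sqrt p/\varepsilon)^{2/3}$ at fixed $\kappa$, up to logarithms (Shen and Lee (2019)). Theorem 2 therefore supports the suggestion of Atchadé et al. (2023) to unroll other dynamics. It does not cover momentum, matrix-valued steps, noise correlated across layers, or Metropolis corrections.

We have not removed the cap in H2. Inequality (6) holds for all $\rho\ge0$, but iterating it requires $m\rho\le1$. Whether steps of length $1$ or more can improve the worst-case rate remains open. We also leave open the regime $L>\kappa e^{cp}$, and the power of feedback at accuracies below $\sqrt{\log(\kappa p)}$.

## 6. Proofs

We use two standard facts (Bakry et al. (2014)). Let $\mu\propto e^{-V}$ with $\nabla^2V\succeq\alpha I$. Every $1$-Lipschitz function $g$ satisfies
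$$\int e^{s(g-\mu(g))}\mathrm d\mu\le e^{s^2/(2\alpha)},\qquad s\in\mathbb R. \tag{8}$$
The Talagrand and logarithmic Sobolev inequalities together give
$$W_2(\nu,\mu)\le\alpha^{-1}\big\|\nabla\log(\mathrm d\nu/\mathrm d\mu)\big\|_{L^2(\nu)}. \tag{9}$$

### 6.1. Proof of Proposition 5

Let $N=\lfloor(p-1)/3\rfloor$, $n=p-2N-1$ and $\Lambda=\kappa/3$. For large $p$ we have $n\ge N\ge p/4$. Also $\Lambda\ge4/3>m$. We use the coordinates
$$x=\sqrt N\,\big(w,\ y/\sqrt\Lambda,\ v\big),\qquad w\in\mathbb R,\quad y=(y_1,y_2)\in\mathbb R^N\times\mathbb R^N,\quad v\in\mathbb R^n,$$
and take
$$\mathcal E_\star(x)=N\big(U(w,y)+m|v|^2/2\big),$$
for a function $U$ defined below. A gradient step of size $\rho$ then acts on $(w,y)$ by
$$w'=w-\rho\,\partial_wU,\qquad y'=y-hg,\qquad\text{where }h=\rho\Lambda,\quad g=\nabla_yU(w,y). \tag{10}$$
The parameter $\delta\in(0,1)$ below is taken small enough in terms of $\bar\rho$ and $\eta$ only. The constants in $O(\cdot)$ are absolute.

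**Step 1: the energy.** Let $\tau=m/(2\Lambda)\le1/2$, and define
$$U_0=\frac m2w^2+|y_1|^2+\frac12|y_2|^2,$$
$$U_1=\frac m2w^2+\frac\tau2|y|^2+\frac{2-\tau}2e^{-2\delta w}|y_1|^2+\frac{1-\tau}2e^{2\delta w}|y_2|^2 .$$
Set
$$Q_0(y)=\tfrac12\big(|y_1|^2-|y_2|^2\big),\qquad\mathcal D=\partial_w+\delta\,\nabla Q_0(y)\cdot\nabla_y .$$
The operator $\mathcal D$ annihilates $e^{-2\delta w}|y_1|^2$ and $e^{2\delta w}|y_2|^2$. Therefore
$$\mathcal DU_1=m\Big(w+\frac\delta\Lambda Q_0(y)\Big). \tag{11}$$

Put $(t_1,t_2,t_3)=(w,\ |y_1|^2-\frac12,\ |y_2|^2-1)$, $\Omega_s=\{\max_i|t_i|\le s\}$ and $r=1/100$. Fix a smooth even function $\varphi$ that is non-increasing on $[0,\infty)$, equals $1$ on $[0,2r]$, and vanishes on $[3r,\infty)$. Define
$$\chi=\prod_{i=1}^3\varphi(t_i/3),\qquad b=\varphi(w)\,\varphi\big(e^{-2\delta w}|y_1|^2-\tfrac12\big)\,\varphi\big(e^{2\delta w}|y_2|^2-1\big).$$
Then $\chi=1$ on $\Omega_{6r}$, and $\chi$ is supported in $\Omega_{9r}$. For small $\delta$, the function $b$ equals $1$ near $\Omega_r$ and is supported in $\Omega_{4r}$. Since $\mathcal D$ acts only on the first factor of $b$,
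$$w\,\mathcal Db\le0. \tag{12}$$

Consider a function $\Phi(t_1,t_2,t_3)$ supported in $\Omega_{9r}$. By the chain rule, its gradient and the operator norm of its Hessian in $(w,y)$ are $O(\|\Phi\|_{C^2})$, uniformly in $N$. So the first two derivatives of $\chi(U_1-U_0)$ are bounded by $C_0\delta$, for an absolute constant $C_0$. Let $K=C_0+37$ and $R=\sqrt{1+w^2+|y|^2}$, and define
$$U\stackrel{\rm def}{=}U_0+\chi\,(U_1-U_0)-K\delta\,wR\,(1-b). \tag{13}$$
We have $|\nabla R|\le1$ and $\|\nabla^2R\|_{\sf op}\le1/R$, so $\|\nabla^2(wR)\|_{\sf op}\le3$. It follows that
$$\|\nabla^2(U-U_0)\|_{\sf op}=O(\delta),\qquad|\nabla(U-U_0)|=O(\delta R). \tag{14}$$

Choose $\delta$ so that the first quantity is at most $\eta'=\min(\eta,1-1/m)\le1/8$. Since $\nabla^2U_0\succeq I$, we obtain (3), with $\eta'$ in place of $\eta$ and
$$D={\rm diag}(m,\ 2\Lambda I_N,\ \Lambda I_N,\ mI_n).$$
In particular $I_p\preceq\nabla^2\mathcal E_\star\preceq\kappa I_p$. Since $U$ is even in $y$, the vector $g$ vanishes at $y=0$. Thus (14) also gives
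$$|g-(2y_1,y_2)|=O(\delta|y|),\qquad|g|\le3|y|. \tag{15}$$

**Step 2: the test function.** Define
$$Q(y)=\begin{cases}\max\{Q_0(y),\ 9(|y|-3)\},&|y|\le4,\\ 9(|y|-3),&|y|>4.\end{cases}$$
As $|Q_0(y)|\le|y|^2/2$, the two formulas agree near $|y|=4$, and $Q=Q_0$ on $\{|y|\le2\}$. The function $Q$ is $9$-Lipschitz, and $|Q(y)|\le9|y|$.

The two blocks have equal dimension, so $Q_0$ is harmonic. The function $9(|y|-3)$ is convex. Subharmonicity is a local property preserved by maxima, so $Q$ is subharmonic. Let
$$f(w,y)=w+\frac\delta\Lambda Q(y),\qquad F(x)=\frac{\sqrt N}2f(w,y).$$
Then $F$ is subharmonic in $x$. Its Lipschitz constant is at most $\frac12(1+9\delta/\sqrt\Lambda)\le1$.

**Step 3: the one-step inequality.** Let $\Delta=f(w',y')-(1-m\rho)f(w,y)$. We claim that for all $(w,y)$ and all $\rho\ge0$,
$$\Delta\ge\delta\rho\min(1,h/4). \tag{16}$$

*Case 1: $(w,y)\notin\Omega_{4r}$.* By (10),
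$$\Delta=\rho\,(mw-\partial_wU)+\frac\delta\Lambda\big(Q(y-hg)-Q(y)\big)+\frac{m\rho\delta}\Lambda Q(y). \tag{17}$$
Here $b$ vanishes near $(w,y)$, and $\partial_w(wR)=R+w^2/R\ge R$. So the first term is at least $\delta\rho(KR-C_0)$. By (15), the second is at least $-27\delta\rho|y|$. The third is at least $-9\delta\rho|y|$. Since $R\ge\max(1,|y|)$, we get
$$\Delta\ge\delta\rho\,(K-C_0-36)R\ge\delta\rho .$$

*Case 2: $(w,y)\in\Omega_{4r}$.* Here $|y|\le2$, so $Q(y)=Q_0(y)$. We rewrite (17) as
$$\Delta=\rho\,(mf-\mathcal DU)+\frac\delta\Lambda\Gamma,\qquad\Gamma=Q(y')-Q_0(y)+h\,\nabla Q_0(y)\cdot g .$$
Since $\chi=1$ near $(w,y)$, equations (11) and (13) give
$$mf-\mathcal DU=K\delta\big[(1-b)\,\mathcal D(wR)-R\,w\,\mathcal Db\big]. \tag{18}$$
On $\Omega_{4r}$ we have $\mathcal D(wR)=R+w(w+2\delta Q_0)/R\ge0$. With (12), this shows that (18) is non-negative.

It remains to bound $\Gamma$. On $\Omega_{4r}$ we have $|y_1|^2\in[0.46,0.54]$ and $|y_2|^2\in[0.96,1.04]$. The vector $g_0=(2y_1,y_2)$ therefore satisfies $Q_0(g_0)\ge0.4$, $|g_0|^2\ge2.8$ and $|\nabla Q_0(y)\cdot g_0|\le0.12$. By (15), for small $\delta$,
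$$Q_0(g)\ge\tfrac14,\qquad|g|\ge1,\qquad|\nabla Q_0(y)\cdot g|\le\tfrac14 .$$
Also $Q_0(y)\le0$.

If $|y'|\le4$, then $Q(y')\ge Q_0(y')$. Expanding the quadratic gives $\Gamma\ge h^2Q_0(g)\ge h^2/4$.

If $|y'|>4$, then $h\le h|g|\le|y'|+|y|\le\frac32|y'|$. Hence $Q(y')\ge\frac94|y'|\ge\frac32h$, and $\Gamma\ge\frac32h-\frac14h\ge h$.

In both cases $\Gamma\ge h\min(1,h/4)$, which proves (16). Since $h=\kappa\rho/3$ and $N\ge p/4$, inequality (6) follows with $\gamma=\delta/48$.

**Step 4: the mean under $P_\star$.** Under $P_\star$, the pair $(w,y)$ has law $\mu\propto e^{-NU}$, and $\nabla^2(NU)\succeq(N/2)I$. Let $\mu_0\propto e^{-NU_0}$, which is Gaussian. By (9) and (14),
$$W_2(\mu_0,\mu)\le2\|\nabla(U-U_0)\|_{L^2(\mu_0)}=O(\delta).$$
The $\mu$-means of $w$, $|y_1|$ and $|y_2|$ are therefore within $O(\delta+N^{-1/2})$ of $0$, $1/\sqrt2$ and $1$. For small $\delta$ and large $N$, applying (8) to these three functions gives
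$$\mu(\Omega_r^c)\le6e^{-cN},\qquad\int R^4\,\mathrm d\mu\le C .$$

The vector field $(1,\delta y_1,-\delta y_2)$ of $\mathcal D$ has zero divergence. Integration by parts thus gives $\int\mathcal DU\,\mathrm d\mu=0$. By (18), the function $mf-\mathcal DU$ vanishes on $\Omega_r$. By (14), its absolute value is at most $CR^2$ everywhere. The Cauchy–Schwarz inequality now yields
$$m\Big|\int f\,\mathrm d\mu\Big|=\Big|\int(mf-\mathcal DU)\,\mathrm d\mu\Big|\le C\mu(\Omega_r^c)^{1/2},$$
which proves (ii). Property (iii) holds by construction.

Finally, translate $\mathcal E_\star$ and $F$ together so that the minimizer of $\mathcal E_\star$ is at the origin. The minimizer has $v=0$, so all the properties above are preserved, and H1 holds. □

### 6.2. Proof of (4) and of Corollary 4

We first derive a pathwise inequality that holds for feedback rules as well. Run (1) with an energy $\mathcal E$, and let $\beta=\sup_x|\nabla\mathcal E(x)-\nabla\mathcal E_\star(x)|$. We may assume $\beta<\infty$.

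Let $\mathsf T_s$ denote convolution with the centered Gaussian of covariance $sI$. Put $Y_0=0$ and $Y_j=X_{j-1}-\rho_j\nabla\mathcal E(X_{j-1})$, so that $X_j=Y_j+\sigma_jZ_j$. Define
$$\xi_j=F(X_j)-\mathsf T_{\sigma_j^2}F(Y_j).$$
Given $\mathcal F_{j-1}$, this is a centered $\sigma_j$-Lipschitz function of $Z_j$.

Subharmonicity gives $\mathsf T_sF\ge F$. Hence $F(X_0)\ge F(0)+\xi_0$. For $j\ge1$, using also (6) and the Lipschitz property,
$$F(X_j)\ge(1-m\rho_j)F(X_{j-1})+\gamma\sqrt p\,\rho_j\min(1,\kappa\rho_j)-\beta\rho_j+\xi_j. \tag{19}$$
Applying (6) at $x=0$ with $\rho=1/\kappa$ gives $F(0)\ge\gamma\sqrt p/m$.

By H2, the weights $\omega_j=\prod_{i=j+1}^L(1-m\rho_i)$ lie in $(0,1]$. They satisfy the telescoping identity
$$\omega_0+m\sum_{j=1}^L\rho_j\omega_j=1 .$$
Write $a=a_L$. Since $a\le1$, every $\rho\ge0$ satisfies $\rho\min(1,\kappa\rho)\ge a\rho-a^2/(4\kappa)$. Iterating (19) therefore gives
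$$F(X_L)\ge\gamma\sqrt p\Big(\frac{\omega_0}m+\frac{a(1-\omega_0)}m-\frac{La^2}{4\kappa}\Big)-\beta+\sum_{j=0}^L\omega_j\xi_j .$$
We have $La\le\kappa$ and $1/m\ge7/8$, so
$$F(X_L)\ge\frac\gamma2a\sqrt p-\beta+\sum_{j=0}^L\omega_j\xi_j. \tag{20}$$

For a schedule the weights are non-random, so the last sum has mean zero. As $F$ is $1$-Lipschitz, Proposition 5(ii) gives
$$W_1(\pi_{\mathcal E},P_\star)+\beta\ge\frac\gamma2a\sqrt p-Ce^{-c_1p}$$
for some constant $c_1>0$. If $L\le\kappa e^{c_1p/2}$ and $p$ is large, the right-hand side is at least $\gamma a\sqrt p/4$. This proves Corollary 4, and the case $\beta=0$ is (4). □

### 6.3. Proof of (5) and of Theorem 3

Take $\mathcal E=\mathcal E_\star$. Under feedback, the weights $\omega_j$ depend on the future and the noise levels are unbounded. We handle the weights by the usual peeling argument for self-normalized martingales (see de la Peña et al. (2009)). The block $x^\flat$ serves to detect excessive noise.

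Let $t=\gamma a_L\sqrt p/4\le\sqrt n$, and define
$$\mathcal A=\{F\le t,\ |x^\flat|\le2\sqrt n\},\qquad\mathcal A'=\{F\le t/2,\ |x^\flat|\le\tfrac32\sqrt n\}\subset\mathcal A .$$
By (8) and Proposition 5(ii)–(iii),
$$P_\star(\mathcal A')\ge1-Ce^{-ct^2}. \tag{21}$$

We now bound $\pi_\star(\mathcal A)$. Let $\Pi_j=\prod_{i=1}^j(1-m\rho_i)^{-1}$, which is $\mathcal F_{j-1}$-measurable. Set
$$M_j=\sum_{i=0}^j\Pi_i\xi_i,\qquad S_j=\sum_{i=0}^j\Pi_i\sigma_iZ_i^\flat,\qquad A_j=\sum_{i=0}^j\Pi_i^2\sigma_i^2,$$
all equal to zero at $j=-1$. We have $\omega_j=\Pi_j/\Pi_L$, and Proposition 5(iii) gives $X_L^\flat=S_L/\Pi_L$.

Fix $u\ge1$ and put $T=256u^2$. By (20), the event $\{X_L\in\mathcal A,\ u\le\Pi_L<2u\}$ is contained in $E_1\cup E_2$, where
$$E_1=\{M_L\le-tu,\ A_L\le T\},\qquad E_2=\{|S_L|\le4u\sqrt n,\ A_L>T\}.$$

By (8) for the standard Gaussian, $\exp(-sM_j-s^2A_j/2)$ is a supermartingale for each $s$. Markov's inequality with $s=tu/T$ gives
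$$\mathbb P(E_1)\le e^{-t^2/512}.$$

For $E_2$, let $\psi(z)=\min\{1,(4u\sqrt n/|z|)^{n-2}\}$ on $\mathbb R^n$. This function is superharmonic, so $\mathsf T_s\psi$ is non-increasing in $s$. Put $\Psi_j=\mathsf T_{(T-A_j)_+}\psi(S_j)$. Since $A_j$ is $\mathcal F_{j-1}$-measurable,
$$\mathbb E[\Psi_j\mid\mathcal F_{j-1}]=\mathsf T_{A_j-A_{j-1}+(T-A_j)_+}\psi(S_{j-1})\le\Psi_{j-1}.$$
On $E_2$ we have $\Psi_L=1$. Hence, with $Z\sim\mathbf N(0,I_n)$,
$$\mathbb P(E_2)\le\mathbb E\,\psi(16uZ)\le\mathbb P\big(|Z|\le\sqrt n/2\big)+2^{-(n-2)}\le Ce^{-cn}.$$

Suppose that $J$ non-random intervals $[u,2u)$ cover the possible values of $\Pi_L$. Summing over them gives
$$\pi_\star(\mathcal A)\le CJe^{-ct^2}. \tag{22}$$
For a schedule we can take $J=1$. For a feedback rule, $1\le\Pi_L\le(1-m\bar\rho)^{-L}$, so we can take $J\le CL$. Both total variation bounds follow from (21) and (22).

Every point outside $\mathcal A$ is at distance at least $t/2$ from $\mathcal A'$. Therefore
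$$W_1(\pi_\star,P_\star)\ge\frac t2\big(P_\star(\mathcal A')-\pi_\star(\mathcal A)\big),$$
which is at least $t/4$ when $a_L^2p\ge C\log(2L)$. □

### 6.4. Proof of Proposition 1

Take $\sigma_0=0$. Under H1, integration by parts gives $\int|x|^2\mathrm dP_{\mathcal E}\le\int x\cdot\nabla\mathcal E\,\mathrm dP_{\mathcal E}=p$. So the initial $W_2$ error is $e_{-1}\le\sqrt p$. If $L<6\kappa$, the zero schedule suffices.

Otherwise, let $k$ be the largest integer with $6\kappa2^k\le L$. For $i=0,\ldots,k$, run $\lceil2/h_i\rceil$ layers with step $h_i=2^{-i}/\kappa$ and noise variance $2h_i$. This uses at most $6\kappa2^k$ layers. Set $\rho_j=\sigma_j=0$ in the remaining ones.

By synchronous coupling, each layer of stage $i$ contracts $W_2$ by the factor $1-h_i$. Let $b_i=6\cdot2^{-i}\sqrt p$. By (2), the error $e_i$ after stage $i$ satisfies
$$e_i\le\exp(-2)\,(e_{i-1}+b_i)+b_i .$$
Induction gives $e_i\le2b_i$. Since $2^{-k}<12\kappa/L$, we conclude that $e_k\le144\,\kappa\sqrt p/L$. □
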